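\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\minisection}[1]{\vspace{2mm}\noindent\textbf{#1.}}

\title{The Exact pNML Regret of the Minimum Norm Solution\\ and Its Optimal Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that interpolates its training set may be reliable at one test input and unreliable at another. The regret of the predictive normalized maximum likelihood (pNML) learner measures this point-wise uncertainty without distributional assumptions. For the minimum norm solution of linear regression, Bibas and Feder stated an upper bound on the regret and left its explicit expression open. We give this expression as a one-dimensional integral along the ridge path. We then find the best possible upper bound in terms of the quantities that appear in their bound. We also show that, for every training set and test input, a scalar convex minimization determines the regret to within $\frac12\log2\pi$ nats, with optimal constants on both sides. As an application, we prove that the regret has a double-descent shape for Gaussian features. With $N$ samples, and up to bounded terms, it is $\frac23\log N$ at the interpolation threshold and $\frac13\log N$ when there are $2N$ features.
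\end{abstract}

\section{Introduction}

When a linear model has more parameters than training samples, many parameter vectors fit the labels exactly. The usual choice among them is the \textit{minimum norm} (MN) solution. Its average test error is well understood when the training and test data share a distribution \citep{bartlett,hastie}. Such results do not tell us how far to trust it at a given input.

The \textit{individual setting} \citep{merhav} treats the training set and the test sample as arbitrary fixed values. A learner is compared with a \textit{genie}, which sees the test label and then refits a model from a given hypothesis set. The pNML learner minimizes the worst-case logloss difference from the genie \citep{fogel}. The resulting min-max \textit{regret} is a point-wise measure of uncertainty.

\citet{bf21} applied this framework to the MN solution by letting the genie use any parameter vector whose norm is at most the MN norm. Their main theorem is an upper bound on the regret. They gave no lower bound, and they listed an explicit expression as future work. The difficulty is that the genie is a ridge estimator whose regularization term depends implicitly on the test label.

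We avoid this difficulty by indexing the test labels by the residual of the genie. For a fixed regularization term, the norm constraint is a quadratic equation in this residual. Its two roots trace out the pNML distribution. Our contributions are as follows.
\begin{itemize}
\item \textbf{Computing the regret exactly.} We express the regret by a one-dimensional integral of an explicit function, for a data matrix of any shape and rank (Theorem~\ref{thm:exact}).
\item \textbf{Finding the optimal closed-form bound.} We determine the largest possible regret given the four quantities used by \citet{bf21} (Theorem~\ref{thm:upper}). This removes a multiplicative factor from their bound, corrects an exponent, and lowers the constant from $2.048$ to its optimal value $1.047$.
\item \textbf{Matching upper and lower bounds on every dataset.} We prove that the regret lies between $\log(1+\Psi/\sqrt{2\pi})$ and $\log(1+\Psi)$, where $\Psi$ is the minimum of an explicit convex function of one variable. Neither constant can be improved (Theorem~\ref{thm:two}).
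\item \textbf{Proving double descent of the regret.} For Gaussian features, we find the regret up to a bounded term on both sides of the interpolation threshold and at the threshold itself (Theorem~\ref{thm:dd}).
\end{itemize}
Only the last result makes a probabilistic assumption.

\section{Related work}

\minisection{The pNML learner}
The pNML is a predictive form of the normalized maximum likelihood (NML) of \citet{shtarkov}. It was studied for sequential prediction by \citet{roos} and for batch learning by \citet{fogel}. \citet{bff19} computed it for unconstrained linear regression. \citet{mg} and \citet{bf22} obtained closed forms for variants with a fixed ridge penalty, where the genie is affine in the test label. Under a norm constraint the genie is no longer affine. The closest work to ours is \citet{bf21}, whose analysis also appears in \citet[Chapter 3]{thesis}. We take the problem and the ridge description of the genie from that paper, and we know of no later improvement of its bound.

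\minisection{Constrained least squares}
\citet{mourtada} characterized the NML regret of Gaussian models with a convex constraint through intrinsic volumes. That regret integrates the joint likelihood over all labels. The pNML regret fixes the training labels and integrates only the test likelihood, so it is a different quantity. Solving a ball-constrained quadratic problem through a scalar equation for its multiplier is classical \citep{gander,more}. The function $F$ of section~\ref{sec:genie} is similar to the localized supremum that \citet{chatterjee} used to study least squares over convex sets.

\minisection{Double descent}
The peak of the test error at the interpolation threshold was analyzed for linear models by \citet{hastie}, among others. \citet{bf21} observed a similar peak of the pNML regret in experiments. Our proof of it uses singular value estimates of \citet{rv} and \citet{wei}. The latter extends the Gaussian estimates of \citet{szarek}.

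\section{Notation and preliminaries}

The training set consists of a data matrix $X\in\R^{N\times M}$ and a label vector $Y\in\R^N$. The test input is $x\in\R^M$ and its unknown label is $y$. Logarithms are natural. We write $\phi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density, $Z$ for a standard normal variable, and $\Phi$ for its distribution function.

\minisection{The minimum norm and ridge solutions}
Let $X^+$ be the Moore-Penrose inverse and let $A=X^\top X$. The MN solution is $\theta^*=X^+Y$. For $\lambda>0$, the ridge solution is
\begin{equation}
\theta^\lambda=P_\lambda X^\top Y=\theta^*-\lambda P_\lambda\theta^*,\qquad P_\lambda=(A+\lambda I)^{-1}.
\end{equation}
For a vector $v$, let $v_\parallel=X^+Xv$ and $v_\bot=v-v_\parallel$. We will use the quantities
\begin{equation}
L=x^\top A^+x,\qquad S=\theta^{*\top}A^+\theta^*,\qquad
a_\lambda=x^\top P_\lambda x,\qquad b_\lambda=\lambda^2\,\theta^{*\top}P_\lambda\theta^*,
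\end{equation}
where $A^+=X^+X^{+\top}$. Diagonalizing $A$ shows that $a_\lambda$ decreases in $\lambda$, that $b_\lambda$ increases, and that
\begin{equation}\label{eq:ab}
a_\lambda\le L+\norm{x_\bot}^2/\lambda,\qquad b_\lambda\le\lambda^2S.
\end{equation}

\minisection{The genie and the regret}
The hypotheses are the densities $\phi_\sigma(y-x^\top\theta)$ with $\norm\theta\le\norm{\theta^*}$. Given the test label, the genie chooses
\begin{equation}\label{eq:genie}
\hat\theta(y)\in\arg\min_{\norm\theta\le\norm{\theta^*}}\left[\norm{Y-X\theta}^2+(y-x^\top\theta)^2\right].
\end{equation}
By strict convexity of the square, all minimizers have the same prediction $x^\top\hat\theta(y)$. The regret of a density $q$ at the label $y$ is $\log[\phi_\sigma(y-x^\top\hat\theta(y))/q(y)]$.

\begin{theorem}[\citet{fogel}]
The density that minimizes the worst-case regret, and its regret $\Gamma$, are
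\begin{equation}\label{eq:K}
q_{\mathrm{pNML}}(y|x)=\frac{\phi_\sigma(y-x^\top\hat\theta(y))}{K},\qquad
\Gamma=\log K,\qquad K=\int_\R\phi_\sigma(y-x^\top\hat\theta(y))\,dy .
\end{equation}
\end{theorem}

If $x=0$ or $\theta^*=0$ then $\Gamma=0$. We assume from now on that both vectors are nonzero, so that $S>0$.

\minisection{The previous bound}
In this notation, Theorem 4 of \citet{bf21} states that
\begin{equation}\label{eq:old}
\Gamma\le\log\left[(1+L)\left(1+2\norm{x_\bot}^2\right)+3\sqrt[3]{\frac{\norm{x_\bot}^2S}{\pi\sigma^2}}\right].
\end{equation}
The exponent under the root appears to be a slip, since the final minimization in their derivation yields $\norm{x_\bot}^4$. We compare with both versions in section~\ref{sec:upper}. Our proofs use neither.

\section{The genie as a function of its residual}\label{sec:genie}

We first describe how far the genie moves away from the MN prediction. Let $C=\{v:\norm{\theta^*+v}\le\norm{\theta^*}\}$ be the set of allowed displacements. For $r\in\R$ define
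\begin{equation}\label{eq:F}
F(r)=\max_{v\in C}\left[r\,x^\top v-\tfrac12\norm{Xv}^2\right],\qquad f(r)=x^\top v_r,
\end{equation}
where $v_r$ is a maximizer.

\begin{lemma}\label{lem:f}
The function $f$ is well defined and has the following properties.
\begin{enumerate}
\item[(i)] It is bounded, continuous and nondecreasing. Also, $F'=f$ and $F(0)=f(0)=0$.
\item[(ii)] The map $y(r)=x^\top\theta^*+r+f(r)$ is an increasing bijection of $\R$. At the label $y=y(r)$, the residual $y-x^\top\hat\theta(y)$ equals $r$.
\item[(iii)] On each of the half-lines $r>0$ and $r<0$, the ratio $f(r)/r$ is nonincreasing in $|r|$.
\end{enumerate}
\end{lemma}
\begin{proof}
See appendix~\ref{app:f}.
\end{proof}

Substituting $y=y(r)$ in \eqref{eq:K} and integrating by parts gives
\begin{equation}\label{eq:Kf}
K-1=\int_\R\phi_\sigma(r)\,df(r)=\frac1{\sigma^2}\int_\R rf(r)\phi_\sigma(r)\,dr .
\end{equation}

Next we compute $f$. Fix $\lambda>0$. Since $\norm{\theta^\lambda}<\norm{\theta^*}$, the quadratic equation
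\begin{equation}\label{eq:quad}
\norm{\theta^\lambda+rP_\lambda x}^2=\norm{\theta^*}^2
\end{equation}
has roots $r_-<0<r_+$. They are
\begin{equation}\label{eq:roots}
r_\pm(\lambda)=\frac{-x^\top P_\lambda\theta^\lambda\pm\sqrt{\Delta_\lambda}}{\norm{P_\lambda x}^2},\qquad
\Delta_\lambda=(x^\top P_\lambda\theta^\lambda)^2+\norm{P_\lambda x}^2\left(\norm{\theta^*}^2-\norm{\theta^\lambda}^2\right).
\end{equation}
Put $\theta_\pm(\lambda)=\theta^\lambda+r_\pm(\lambda)P_\lambda x$. To include test inputs in the span of the training data, let
\begin{equation}
\rho=\begin{cases}0&x_\bot\ne0,\\ -2\,x^\top A^+\theta^*/\norm{A^+x}^2&x_\bot=0.\end{cases}
\end{equation}

\begin{lemma}\label{lem:path}
For every $\lambda>0$ and $r\in\R$,
\begin{equation}\label{eq:dual}
2F(r)\le r^2a_\lambda-2r\lambda\,x^\top P_\lambda\theta^*+b_\lambda .
\end{equation}
Equality holds at $r=r_\pm(\lambda)$, where $\theta_\pm-\theta^*$ is a maximizer in \eqref{eq:F}. Moreover,
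\begin{equation}\label{eq:deriv}
\frac{dr_\pm}{d\lambda}=\pm\frac{\theta_\pm^\top P_\lambda\theta_\pm}{\sqrt{\Delta_\lambda}},\qquad
\frac{d f(r_\pm)}{d\lambda}=\pm\frac{a_\lambda\,\theta_\pm^\top P_\lambda\theta_\pm-\Delta_\lambda}{\sqrt{\Delta_\lambda}} .
\end{equation}
The maps $r_+$ and $r_-$ are bijections from $(0,\infty)$ onto $(\max\{\rho,0\},\infty)$ and $(-\infty,\min\{\rho,0\})$, respectively. For $r$ between $0$ and $\rho$ we have $f(r)=Lr$.
\end{lemma}
\begin{proof}
Inequality \eqref{eq:dual} is Lagrangian duality, and \eqref{eq:deriv} follows by differentiating \eqref{eq:quad}. The details are in appendix~\ref{app:path}.
\end{proof}

Each regularization term thus corresponds to two test labels, one on each side of the MN prediction. If $x_\bot\neq0$, the constraint is active at every label, so imposing it as an equality in \eqref{eq:genie} gives the same regret.

\section{The pNML regret of the minimum norm solution}

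\subsection{The exact regret}

\begin{theorem}\label{thm:exact}
The norm constrained pNML regret is
\begin{equation}
\Gamma=\log\left[1+L\left(\Phi\Big(\frac{|\rho|}\sigma\Big)-\frac12\right)
+\sum_\pm\int_0^\infty\phi_\sigma(r_\pm)\,
\frac{a_\lambda\,\theta_\pm^\top P_\lambda\theta_\pm-\Delta_\lambda}{\sqrt{\Delta_\lambda}}\,d\lambda\right].
\end{equation}
The term containing $L$ vanishes when $x_\bot\ne0$. At the label $y=x^\top\theta^\lambda+(1+a_\lambda)r_\pm$, the pNML density equals $e^{-\Gamma}\phi_\sigma(r_\pm)$.
\end{theorem}
\begin{proof}
Split the first integral in \eqref{eq:Kf} at $0$ and $\rho$. Between these points $df=L\,dr$. On the two remaining half-lines, substitute $r=r_\pm(\lambda)$ and use \eqref{eq:deriv}. The last claim is Lemma~\ref{lem:f}(ii), because $y(r_\pm)=x^\top\theta_\pm+r_\pm$.
\end{proof}

Once $x$ and $\theta^*$ are written in an eigenbasis of $A$, the integrand takes $O(\operatorname{rank}X)$ operations to evaluate. No refitting or root finding is needed.

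By Lemma~\ref{lem:f}(ii), the MN prediction is the unique mode of the pNML density. The density is symmetric around it only if $f$ is odd. As $r\to\pm\infty$ the linear term dominates in \eqref{eq:F}, so $f(r)\to\pm\norm x\norm{\theta^*}-x^\top\theta^*$. Hence the symmetry asserted by \citet{bf21} fails whenever the MN prediction is nonzero. The bounds below account for the two sides separately.

\subsection{The optimal closed-form upper bound}\label{sec:upper}

By \eqref{eq:Kf}, the regret depends only on the odd part of $f$, which we now bound.

\begin{lemma}\label{lem:odd}
For every $r>0$,
\begin{equation}
f(r)-f(-r)\le2Lr+2\sqrt[3]{2S\norm{x_\bot}^4\,r}.
\end{equation}
\end{lemma}
\begin{proof}
The genies with residuals $r$ and $-r$ generally have different regularization terms. When $x_\bot\ne0$ they have equal norms, and this fixes the sign of the cross term between them. Appendix~\ref{app:odd} gives the full argument.
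\end{proof}

\begin{theorem}\label{thm:upper}
Let $c_*=2^{1/3}\,\E|Z|^{4/3}=1.0468\ldots$ For every training set, test input and $\sigma>0$,
\begin{equation}\label{eq:new}
\Gamma\le\log\left[1+L+c_*\sqrt[3]{\frac{\norm{x_\bot}^4S}{\sigma^2}}\right].
\end{equation}
The bound is optimal in two senses.
\begin{enumerate}
\item[(i)] Fix any $L\ge0$ and any positive values of $\norm{x_\bot}$, $S$ and $\sigma$. The right side of \eqref{eq:new} is the supremum of $\Gamma$ over all problems with these values, already for $N=2$ and $M=3$.
\item[(ii)] For every fixed $X,Y,x$ with $x_\bot\ne0$, the difference between the two sides tends to $0$ as $\sigma\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:Kf} and Lemma~\ref{lem:odd},
\[
K-1=\frac1{\sigma^2}\int_0^\infty r\,[f(r)-f(-r)]\,\phi_\sigma(r)\,dr
\le L\,\E Z^2+\sqrt[3]{\frac{2S\norm{x_\bot}^4}{\sigma^2}}\;\E|Z|^{4/3}.
\]
This is \eqref{eq:new}. Claims (i) and (ii) are proved in appendix~\ref{app:opt}.
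\end{proof}

The theorem compares with \eqref{eq:old} as follows.
\begin{enumerate}
\item If \eqref{eq:old} is read with $\norm{x_\bot}^4$ under the root, then \eqref{eq:new} is strictly smaller whenever $x_\bot\ne0$. The factor $1+2\norm{x_\bot}^2$ disappears, and the constant $3/\pi^{1/3}=2.048\ldots$ becomes $c_*$.
\item If \eqref{eq:old} is read as printed, the two cube root terms are equal at $\norm{x_\bot}=2.73\ldots$ For $0<\norm{x_\bot}\le2.7$, our bound is strictly smaller. For $\norm{x_\bot}\ge2.8$, claim (ii) shows that the printed bound is false for all small enough $\sigma$.
\item Multiplying $X$ and $x$ by a common nonzero constant does not change the regret. The right side of \eqref{eq:new} has the same invariance, whereas neither version of \eqref{eq:old} has it.
\end{enumerate}

\subsection{Matching upper and lower bounds}

By Theorem~\ref{thm:upper}(i), a better bound must use more information about the data. The following quantity is enough to determine the regret up to an absolute constant:
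\begin{equation}\label{eq:Psi}
\Psi=\min_{\lambda>0}\left[x^\top(A+\lambda I)^{-1}x+\frac{\lambda^2}{\sigma^2}\,\theta^{*\top}(A+\lambda I)^{-1}\theta^*\right]
=\min_{\lambda>0}\left[a_\lambda+\frac{b_\lambda}{\sigma^2}\right].
\end{equation}
The derivative $b_\lambda'=\norm{\theta^*}^2-\norm{\theta^\lambda}^2$ increases strictly from $0$ to $\norm{\theta^*}^2$. The derivative $a_\lambda'=-\norm{P_\lambda x}^2$ is negative and increases to $0$. The objective is therefore strictly convex, and its minimizer $\lambda_\sigma$ is the unique solution of
\begin{equation}\label{eq:lam}
\norm{\theta^*}^2-\norm{\theta^\lambda}^2=\sigma^2\norm{P_\lambda x}^2 .
\end{equation}
We need one inequality for functions with the shape found in Lemma~\ref{lem:f}.

\begin{lemma}\label{lem:scalar}
Let $g$ be bounded, continuous and nondecreasing on $[0,\infty)$, with $g(0)=0$ and $g(z)/z$ nonincreasing. Let $G(t)=\int_0^tg(z)\,dz$ and $J=\int_0^\infty zg(z)e^{-z^2/2}dz$. Then for every $t>0$,
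\begin{equation}
\frac{2G(t)}{1+t^2}\le J\le\sqrt{2\pi}\,G(1).
\end{equation}
\end{lemma}
\begin{proof}
See appendix~\ref{app:scalar}.
\end{proof}

\begin{theorem}\label{thm:two}
For every training set, test input and $\sigma>0$,
\begin{equation}\label{eq:two}
\log\left(1+\frac{\Psi}{\sqrt{2\pi}}\right)\le\Gamma\le\log(1+\Psi).
\end{equation}
The coefficients $1/\sqrt{2\pi}$ and $1$ of $\Psi$ are both best possible.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:f}, the functions $g_\pm(z)=\pm f(\pm\sigma z)/\sigma$ satisfy the assumptions of Lemma~\ref{lem:scalar}, with $G_\pm(t)=F(\pm\sigma t)/\sigma^2$. Equation \eqref{eq:Kf} becomes $\sqrt{2\pi}(K-1)=J_++J_-$.

For the upper bound, Lemma~\ref{lem:scalar} and \eqref{eq:dual} give, for every $\lambda>0$,
\[
K-1\le\frac{F(\sigma)+F(-\sigma)}{\sigma^2}\le a_\lambda+\frac{b_\lambda}{\sigma^2}.
\]

For the lower bound, take $\lambda=\lambda_\sigma$. By \eqref{eq:lam}, the roots of \eqref{eq:quad} satisfy $r_+r_-=-\sigma^2$. Hence the weights $w_\pm=\sigma^2/(\sigma^2+r_\pm^2)$ satisfy
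\[
\sum_\pm w_\pm=1,\qquad\sum_\pm w_\pm r_\pm=0,\qquad\sum_\pm w_\pm r_\pm^2=\sigma^2 .
\]
Apply Lemma~\ref{lem:scalar} to $g_\pm$ with $t=|r_\pm|/\sigma$. Since \eqref{eq:dual} is an equality at both roots,
\[
J_++J_-\ge\frac1{\sigma^2}\sum_\pm w_\pm\,2F(r_\pm)=a_\lambda+\frac{b_\lambda}{\sigma^2}=\Psi .
\]
Optimality of the coefficients is proved in appendix~\ref{app:opt}.
\end{proof}

We note three consequences.
\begin{enumerate}
\item The value $\log(1+\Psi)$ exceeds the regret by at most $\frac12\log2\pi<0.92$ nats. By concavity of the logarithm it is also at most $\sqrt{2\pi}\,\Gamma$, so it remains informative when the regret is close to zero.
\item The regret is small \emph{if and only if} some $\lambda$ makes both terms of \eqref{eq:Psi} small. In the first term, eigenvalues of $A$ far below $\lambda$ act as if they were zero. A tiny positive eigenvalue can therefore make $L$ huge while the regret stays small.
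\item Lemmas~\ref{lem:f} and~\ref{lem:scalar} also apply when the Euclidean norm of $\theta$ is replaced by any norm for which the MN solution is unique. Taking $t=1$ shows that $K-1$ then lies between $1/\sqrt{2\pi}$ and $1$ times $[F(\sigma)+F(-\sigma)]/\sigma^2$.
\end{enumerate}

\section{Double descent with Gaussian features}

Because Theorem~\ref{thm:two} is two-sided, it can be used to locate the peak of the regret and to find its height. Below, $O_P(1)$ denotes a sequence that is bounded in probability.

\begin{theorem}\label{thm:dd}
Let $X$, $x$ and $e\in\R^N$ have jointly independent standard normal entries, and let $Y=X\beta+\sigma e$. Let $N\to\infty$ with $N/2\le M\le2N$, with $\sigma>0$ fixed, and with deterministic $\beta$ of bounded norm. Put $d=|M-N|+1$. Then
\begin{equation}
\Gamma=\log T+O_P(1),\qquad
T=\begin{cases}N/d&\text{if $M<N$ and $d>\sqrt N$},\\[1mm] (N^2/d)^{1/3}&\text{otherwise}.\end{cases}
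\end{equation}
\end{theorem}
\begin{proof}
In appendix~\ref{app:dd} we find a deterministic $\lambda$ at which both terms of \eqref{eq:Psi} have order $T$, and then apply Theorem~\ref{thm:two}.
\end{proof}

Up to bounded terms, the regret rises from $0$ at $M=N/2$ to $\frac23\log N$ at $M=N$, and falls to $\frac13\log N$ at $M=2N$.

The same proof shows that for $N\le M\le2N$, the quantities $L$ and $1+2\norm{x_\bot}^2$ have orders $N/d$ and $d$. In this model, both versions of \eqref{eq:old} are therefore at least $\log N-O_P(1)$ on the whole range. They overestimate $K$ by a factor of order at least $N^{1/3}$ at $M=N$, and at least $N^{2/3}$ at $M=2N$.

\section{Conclusion}

We computed the pNML regret of the MN solution, answering the question left by \citet{bf21}. We replaced their upper bound with the best bound that depends on the same quantities. We also showed that a single ridge trade-off determines the regret to within $0.92$ nats on every dataset, and used it to derive the double-descent curve for Gaussian features.

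Our explicit formulas rely on the Euclidean norm. For other norms, such as $\ell_1$, the problem reduces to estimating $F(\sigma)+F(-\sigma)$, which we leave open.

\begin{thebibliography}{99}
\bibitem[Bartlett et al.(2020)]{bartlett} P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 2020.
\bibitem[Bibas(2024)]{thesis} K. Bibas. \emph{Quantifying the prediction uncertainty of machine learning models for individual data}. PhD thesis, arXiv:2412.07520, 2024.
\bibitem[Bibas and Feder(2021)]{bf21} K. Bibas and M. Feder. Distribution free uncertainty for the minimum norm solution of over-parameterized linear regression. arXiv:2102.07181, 2021.
\bibitem[Bibas and Feder(2022)]{bf22} K. Bibas and M. Feder. Beyond ridge regression for distribution-free data. arXiv:2206.08757, 2022.
\bibitem[Bibas et al.(2019)]{bff19} K. Bibas, Y. Fogel and M. Feder. A new look at an old problem: A universal learning approach to linear regression. \emph{ISIT}, 2019.
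\bibitem[Chatterjee(2014)]{chatterjee} S. Chatterjee. A new perspective on least squares under convex constraint. \emph{Annals of Statistics}, 2014.
\bibitem[Fogel and Feder(2018)]{fogel} Y. Fogel and M. Feder. Universal supervised learning for individual data. arXiv:1812.09520, 2018.
\bibitem[Gander(1981)]{gander} W. Gander. Least squares with a quadratic constraint. \emph{Numerische Mathematik}, 1981.
\bibitem[Hastie et al.(2022)]{hastie} T. Hastie, A. Montanari, S. Rosset and R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Annals of Statistics}, 2022.
\bibitem[Merhav and Feder(1998)]{merhav} N. Merhav and M. Feder. Universal prediction. \emph{IEEE Transactions on Information Theory}, 1998.
\bibitem[Mor\'e and Sorensen(1983)]{more} J. Mor\'e and D. Sorensen. Computing a trust region step. \emph{SIAM Journal on Scientific and Statistical Computing}, 1983.
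\bibitem[Mourtada(2023)]{mourtada} J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
\bibitem[Mourtada and Ga\"iffas(2022)]{mg} J. Mourtada and S. Ga\"iffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. \emph{JMLR}, 2022.
\bibitem[Roos and Rissanen(2008)]{roos} T. Roos and J. Rissanen. On sequentially normalized maximum likelihood models. \emph{WITMSE}, 2008.
\bibitem[Rudelson and Vershynin(2009)]{rv} M. Rudelson and R. Vershynin. The smallest singular value of a random rectangular matrix. \emph{Communications on Pure and Applied Mathematics}, 2009. arXiv:0802.3956.
\bibitem[Shtarkov(1987)]{shtarkov} Y. Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 1987.
\bibitem[Szarek(1991)]{szarek} S. Szarek. Condition numbers of random matrices. \emph{Journal of Complexity}, 1991.
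\bibitem[Wei(2016)]{wei} F. Wei. Upper bound for intermediate singular values of random matrices. arXiv:1606.03931, 2016.
\end{thebibliography}

\appendix

\section{The residual parameterization (Lemma~\ref{lem:f})}\label{app:f}

The set $C$ is compact and convex, and it contains $0$. A point $v\in C$ is a maximizer in \eqref{eq:F} if and only if
\begin{equation}\label{eq:vi}
(rx-Av)^\top(u-v)\le0\qquad\text{for all }u\in C.
\end{equation}

(i) All maximizers share the same $Xv$, since otherwise the midpoint of two of them would be strictly better. For $r\ne0$, the optimal value then determines $x^\top v$. For $r=0$, a maximizer has $Xv=0$, so $\theta^*+v$ is a least squares solution of norm at most $\norm{\theta^*}$. Uniqueness of the MN solution gives $v=0$. Thus $f$ is well defined and bounded, and $F(0)=f(0)=0$.

The function $F$ is a maximum of affine functions over a compact set, and the maximizing slope $f(r)$ is unique. So $F$ is convex, and by Danskin's theorem it is differentiable with $F'=f$. The derivative of a differentiable convex function is continuous and nondecreasing.

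(ii) The map $y(r)$ is an increasing bijection by (i). Write $\theta=\theta^*+v$. The normal equations give $\norm{Y-X\theta}^2=\norm{Y-X\theta^*}^2+\norm{Xv}^2$. The optimality condition of \eqref{eq:genie} is therefore \eqref{eq:vi} with $r$ replaced by $y-x^\top\theta^*-x^\top v$. For $y=y(r)$ and $v=v_r$, this number equals $r$. Hence $\theta^*+v_r$ is a genie for $y(r)$, and its residual is $r$.

(iii) Let $0<r<r'$ and $t=r/r'$. Write $v=v_r$, $v'=v_{r'}$, $\epsilon=\norm{Xv}$ and $\epsilon'=\norm{Xv'}$. Suppose that $f(r)<tf(r')$. Then the feasible point $tv'$ has a larger linear term than $v$ in the problem defining $F(r)$. Optimality of $v$ forces $\epsilon<t\epsilon'$, and in particular $\epsilon<\epsilon'$.

Apply \eqref{eq:vi} at $r$ with $u=v'$, and at $r'$ with $u=v$. With the Cauchy-Schwarz inequality we get
\begin{align*}
r\,[f(r')-f(r)]&\le v^\top A(v'-v)\le\epsilon(\epsilon'-\epsilon),\\
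r'[f(r')-f(r)]&\ge v'^\top A(v'-v)\ge\epsilon'(\epsilon'-\epsilon).
\end{align*}
These imply $t\epsilon'\le\epsilon$, a contradiction. For the negative half-line, replace $x$ by $-x$.

\section{The ridge path (Lemma~\ref{lem:path})}\label{app:path}

Every $v\in C$ satisfies $\norm v^2+2\theta^{*\top}v\le0$. Hence
\begin{align*}
2F(r)&\le\max_{v\in\R^M}\left[2r\,x^\top v-v^\top Av-\lambda\left(\norm v^2+2\theta^{*\top}v\right)\right]\\
&=(rx-\lambda\theta^*)^\top P_\lambda(rx-\lambda\theta^*),
\end{align*}
which is \eqref{eq:dual}. The maximum is attained at $v=P_\lambda(rx-\lambda\theta^*)$, for which $\theta^*+v=\theta^\lambda+rP_\lambda x$. If $r=r_\pm$, this $v$ is on the boundary of $C$ and the added term is zero. So equality holds and $v$ is a maximizer in \eqref{eq:F}.

Differentiating $(A+\lambda I)\theta_\pm=A\theta^*+r_\pm x$ in $\lambda$ gives
\begin{equation}\label{eq:thetaprime}
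\theta_\pm'=r_\pm'P_\lambda x-P_\lambda\theta_\pm .
\end{equation}
By \eqref{eq:roots}, $x^\top P_\lambda\theta_\pm=\pm\sqrt{\Delta_\lambda}$. Also $\theta_\pm^\top\theta_\pm'=0$, since $\norm{\theta_\pm}$ is constant. Multiplying \eqref{eq:thetaprime} by $\theta_\pm^\top$ and by $x^\top$ gives the two identities in \eqref{eq:deriv}. In particular, $r_+$ is strictly increasing and $r_-$ is strictly decreasing.

It remains to find their limits. We have $|r_\pm|\norm x\ge\lambda\norm{\theta^*}-\norm{A\theta^*}$, so $|r_\pm|\to\infty$ as $\lambda\to\infty$. Now let $\lambda\to0$. If $x_\bot\ne0$, then $(\theta_\pm)_\bot=r_\pm x_\bot/\lambda$ has norm at most $\norm{\theta^*}$, so $r_\pm\to0$. If $x_\bot=0$, then $P_\lambda x\to A^+x\ne0$ and $\theta^\lambda\to\theta^*$. The roots of \eqref{eq:quad} then converge to the roots of $\norm{\theta^*+rA^+x}^2=\norm{\theta^*}^2$, which are $0$ and $\rho$. Between these two values, the unconstrained maximizer $v=rA^+x$ lies in $C$, and so $f(r)=Lr$.

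\section{The odd part of the genie displacement (Lemma~\ref{lem:odd})}\label{app:odd}

Write $p=\norm{x_\bot}$, $v=v_r$, $w=v_{-r}$ and $D=v_\parallel-w_\parallel$.

\minisection{The parallel component}
We first show that
\begin{equation}\label{eq:mono}
\norm{XD}^2\le2r\,x^\top D .
\end{equation}
If $p=0$, this is the sum of \eqref{eq:vi} at $r$ with $u=w$ and \eqref{eq:vi} at $-r$ with $u=v$.

If $p>0$, Lemma~\ref{lem:path} provides $\lambda,\mu>0$ with $r=r_+(\lambda)$ and $-r=r_-(\mu)$. We may choose the maximizers so that $\norm{\theta^*+v}=\norm{\theta^*+w}=\norm{\theta^*}$ and
\begin{equation}\label{eq:kkt}
Av+\lambda(\theta^*+v)=rx,\qquad Aw+\mu(\theta^*+w)=-rx .
\end{equation}
The orthogonal parts of these equations are $v_\bot=rx_\bot/\lambda$ and $w_\bot=-rx_\bot/\mu$. Put $V=\theta^*+v_\parallel$ and $W=\theta^*+w_\parallel$, so that $D=V-W$. Equality of the two norms gives
\[
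\norm V^2-\norm W^2=r^2p^2\left(\mu^{-2}-\lambda^{-2}\right),
\]
which has the sign of $\lambda-\mu$. Therefore
\[
D^\top(\lambda V-\mu W)=\frac{\lambda+\mu}2\norm D^2+\frac{\lambda-\mu}2\left(\norm V^2-\norm W^2\right)\ge0 .
\]
Subtracting the parallel parts of \eqref{eq:kkt} gives $AD+\lambda V-\mu W=2rx_\parallel$. Multiplying by $D^\top$ proves \eqref{eq:mono}.

In both cases $x^\top D=(X^{+\top}x)^\top XD\le\sqrt L\norm{XD}$. With \eqref{eq:mono} this gives $\norm{XD}\le2r\sqrt L$, and hence
\begin{equation}\label{eq:par}
x^\top D\le2Lr .
\end{equation}
This proves the lemma if $p=0$. Assume from now on that $p>0$.

\minisection{A differential inequality}
The active constraint gives $\theta^{*\top}v=-\norm v^2/2$. Multiplying the first equation of \eqref{eq:kkt} by $v^\top$ thus yields $\norm{Xv}^2=rf(r)-\lambda\norm v^2/2$. Also, $\lambda\norm{v_\bot}^2=r\,x^\top v_\bot=rf(r)-r\,x^\top v_\parallel$. So
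\[
F(r)=\tfrac12rf(r)+\tfrac14\lambda\norm v^2\ge\tfrac12rf(r)+\tfrac14\lambda\norm{v_\bot}^2=\tfrac34rf(r)-\tfrac14r\,x^\top v_\parallel .
\]
In the same way, $F(-r)\ge-\frac34rf(-r)+\frac14r\,x^\top w_\parallel$. Adding the two inequalities and using \eqref{eq:par},
\begin{equation}\label{eq:diffineq}
r\,[f(r)-f(-r)]\le\tfrac43\left[F(r)+F(-r)\right]+\tfrac23Lr^2 .
\end{equation}
By \eqref{eq:dual} and \eqref{eq:ab},
\[
F(r)+F(-r)\le Lr^2+\min_{\nu>0}\left[\frac{r^2p^2}\nu+\nu^2S\right]=Lr^2+\tfrac32\sqrt[3]{2Sp^4r^4},
\]
where the minimum is attained at $\nu^3=r^2p^2/(2S)$. Substituting in \eqref{eq:diffineq} and dividing by $r$ completes the proof.

\section{The scalar inequality (Lemma~\ref{lem:scalar})}\label{app:scalar}

\minisection{Upper bound}
The ratio $G(z)/z^2=\int_0^1u\,\frac{g(uz)}{uz}\,du$ is nonincreasing. Hence $(z^2-1)G(z)\le(z^2-1)z^2G(1)$ on both sides of $z=1$. Integrating by parts,
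\[
J=\int_0^\infty(z^2-1)G(z)e^{-z^2/2}dz\le G(1)\int_0^\infty(z^4-z^2)e^{-z^2/2}dz=\sqrt{2\pi}\,G(1).
\]

\minisection{Lower bound for $t\le\sqrt2$}
Since $g(0)=0$, we have
\[
J=\int_0^\infty e^{-s^2/2}\,dg(s),\qquad G(t)=\int_0^t(t-s)\,dg(s).
\]
Let $k(s)=s+\sqrt{1+s^2}$. Then $1+t^2-2k(s)(t-s)=(t-k(s))^2\ge0$. The function $\log k(s)-s^2/2$ is concave on $[0,\sqrt2]$. It equals $0$ at $s=0$ and $\log(\sqrt2+\sqrt3)-1>0$ at $s=\sqrt2$, so it is nonnegative on this interval. Thus for $0\le s\le t\le\sqrt2$,
\[
\frac{2(t-s)}{1+t^2}\le\frac1{k(s)}\le e^{-s^2/2}.
\]
Integrating against the nonnegative measure $dg$ proves the claim.

\minisection{Lower bound for $t>\sqrt2$}
Let $\gamma=g(\sqrt2)/\sqrt2$. The two monotonicity assumptions give $g(z)\ge\gamma\min\{z,\sqrt2\}$. Therefore
\[
J\ge\gamma\int_0^{\sqrt2}e^{-s^2/2}ds\ge\gamma\sqrt2\left(1-\tfrac13+\tfrac1{10}-\tfrac1{42}\right)\ge\gamma .
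\]
For $z\ge\sqrt2$ we thus have $g(z)\le\gamma z\le Jz$. The previous case gives $2G(\sqrt2)\le3J$. Hence $2G(t)\le3J+(t^2-2)J=(1+t^2)J$.

\section{Optimality of the bounds (Theorems~\ref{thm:upper} and~\ref{thm:two})}\label{app:opt}

Write $p=\norm{x_\bot}$. Since $rf(r)\ge0$, Fatou's lemma applies to the last integral in \eqref{eq:Kf}.

\minisection{Theorem~\ref{thm:upper}(i)}
For $s>0$, take
\begin{equation}\label{eq:family}
X=\sqrt s\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix},\qquad
Y=\begin{bmatrix}s\sqrt S\\0\end{bmatrix},\qquad x=\begin{bmatrix}0&\sqrt{sL}&p\end{bmatrix}^\top .
\end{equation}
Then $\theta^*=(\sqrt{sS},0,0)^\top$, and $L$, $p$ and $S$ have the prescribed values for every $s$. Fix $r\ne0$. By Lemma~\ref{lem:path}, $f(r)=r\,[sL/(s+\lambda)+p^2/\lambda]$, where $\lambda$ solves \eqref{eq:quad}:
\[
r^2\left[\frac{sL}{(s+\lambda)^2}+\frac{p^2}{\lambda^2}\right]=sS\left[1-\frac{s^2}{(s+\lambda)^2}\right].
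\]
The left side decreases in $\lambda$ and the right side increases. As $s\to\infty$, they converge pointwise to $r^2p^2/\lambda^2$ and $2S\lambda$. The solution therefore converges to $(r^2p^2/(2S))^{1/3}$, and
\[
rf(r)\to Lr^2+(2Sp^4)^{1/3}|r|^{4/3}.
\]
Fatou's lemma gives $\liminf K\ge1+L+c_*(p^4S/\sigma^2)^{1/3}$, which matches \eqref{eq:new}.

\minisection{Theorem~\ref{thm:upper}(ii)}
Fix a problem with $p>0$. As $\lambda\to0$, diagonalizing $A$ gives
\[
a_\lambda\sim\frac{p^2}\lambda,\qquad\norm{P_\lambda x}^2\sim\frac{p^2}{\lambda^2},\qquad
x^\top P_\lambda\theta^\lambda=O(1),\qquad\norm{\theta^*}^2-\norm{\theta^\lambda}^2\sim2S\lambda .
\]
By \eqref{eq:roots}, $r_\pm\sim\pm\sqrt{2S}\,\lambda^{3/2}/p$. Hence $f(r_\pm)=r_\pm a_\lambda+O(\lambda)\sim\pm p\sqrt{2S\lambda}$. Eliminating $\lambda$ gives $rf(r)\sim(2Sp^4)^{1/3}|r|^{4/3}$ as $r\to0$. By \eqref{eq:Kf} and Fatou's lemma,
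\[
\liminf_{\sigma\to0}\sigma^{2/3}(K-1)=\liminf_{\sigma\to0}\sigma^{-4/3}\,\E[\sigma Zf(\sigma Z)]\ge c_*(p^4S)^{1/3}.
\]
Together with \eqref{eq:new}, this shows that the ratio of $K$ to its upper bound tends to $1$.

\minisection{The upper coefficient in Theorem~\ref{thm:two}}
By \eqref{eq:ab}, $\Psi\le L+3(p^4S/(4\sigma^2))^{1/3}$. In the family \eqref{eq:family}, $K-1\ge L$ for large $s$. Fixing $L>0$ and taking $p$ small makes $(K-1)/\Psi$ arbitrarily close to $1$.

\minisection{The lower coefficient in Theorem~\ref{thm:two}}
Fix any $X,Y,x$ and put $\kappa=\norm{\theta^*}/\sigma$. The range of $f$ has length at most $2\norm x\norm{\theta^*}$, so the first integral in \eqref{eq:Kf} gives $K-1\le2\kappa\norm x/\sqrt{2\pi}$. With $\norm A$ the operator norm,
\[
\Psi\ge\min_{\lambda>0}\frac{\norm x^2+\kappa^2\lambda^2}{\norm A+\lambda}
=2\kappa\left(\sqrt{\norm x^2+\kappa^2\norm A^2}-\kappa\norm A\right).
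\]
Hence $\limsup_{\sigma\to\infty}(K-1)/\Psi\le1/\sqrt{2\pi}$.

\section{The regret for Gaussian features (Theorem~\ref{thm:dd})}\label{app:dd}

We write $U\lesssim V$ if $U/V=O_P(1)$, and $U\asymp V$ if also $V\lesssim U$. Let $n=\min\{M,N\}$, $m=\max\{M,N\}$ and $\Lambda=d^2/N$. Then $n\asymp m\asymp N$ and $d=m-n+1\le n+1$. Let $s_1\le\dots\le s_n$ be the nonzero eigenvalues of $A$, with orthonormal eigenvectors $u_i$. They are also the eigenvalues of $HH^\top$, where $H$ is whichever of $X$ and $X^\top$ has size $n\times m$.

\minisection{Cited estimates}
We use three facts on matrices with independent standard normal entries. Here $C_0,c_0>0$ are absolute constants.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$, the smallest singular value of an $m\times n$ matrix is at most $\epsilon(\sqrt m-\sqrt{n-1})$ with probability at most $(C_0\epsilon)^{m-n+1}+e^{-c_0m}$ \citep[Theorem 1.1]{rv}.
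\item[(b)] For $t>1$ and $1\le j\le m$, the $j$-th smallest singular value of an $m\times m$ matrix exceeds $C_0tj/\sqrt m$ with probability at most $e^{-c_0tj}$ \citep[Theorem 1.6]{wei}.
\item[(c)] If $\tilde H$ has size $n\times m'$ with $m'\ge n+2$, then $\E\operatorname{tr}(\tilde H\tilde H^\top)^{-1}=n/(m'-n-1)$. This is the standard formula for the mean of an inverse Wishart matrix.
\end{enumerate}
Fact (a) gives the first estimate below. For the second, complete $H$ to an $m\times m$ matrix with independent rows, and apply Cauchy interlacing and (b) with index $j+m-n$. For any deterministic index $1\le j\le n$,
\begin{equation}\label{eq:sv}
s_1\gtrsim\Lambda,\qquad s_j\lesssim(j+d)^2/N .
\end{equation}

\minisection{The term $a_\lambda$}
Let $\lambda\in[0,N]$ be deterministic and put $k=\lceil\sqrt{N(\Lambda+\lambda)}\rceil+1$. Then $d<k\lesssim N$ and $k^2/N\asymp\Lambda+\lambda$. Append $k$ independent columns to $H$ to obtain $\tilde H$. This changes $HH^\top$ by a positive semidefinite matrix of rank at most $k$. So the $i$-th smallest eigenvalue of $\tilde H\tilde H^\top$ is at most $s_{i+k}$ whenever $i+k\le n$. By \eqref{eq:sv}, (c) and Markov's inequality,
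\begin{equation}\label{eq:trace}
\sum_{i=1}^n\frac1{s_i+\lambda}\le\frac k{s_1+\lambda}+\operatorname{tr}(\tilde H\tilde H^\top)^{-1}\lesssim\frac Nk .
\end{equation}
Given $X$, the numbers $\xi_i=u_i^\top x$ are independent standard normals. The conditional Markov inequality gives $\sum_i\xi_i^2/(s_i+\lambda)\lesssim N/k$. For the reverse bound, keep the first $j=\min\{k,n\}\asymp k$ terms. We have $\sum_{i\le j}\xi_i^2\asymp k$, and $s_j+\lambda\lesssim k^2/N$ by \eqref{eq:sv}. So the sum has order $N/k$.

Taking $\lambda=0$ gives $L\asymp N/d$. Since $\norm{x_\bot}^2$ is chi-squared with $(M-N)_+$ degrees of freedom, for $\lambda>0$ we obtain
\begin{equation}\label{eq:aorder}
a_\lambda\asymp\frac{(M-N)_+}\lambda+\sqrt{\frac N{\Lambda+\lambda}} .
\end{equation}

\minisection{The term $b_\lambda$}
Given $X$, we have $u_i^\top\theta^*=u_i^\top\beta+\sigma\eta_i/\sqrt{s_i}$, with independent standard normals $\eta_i$. By \eqref{eq:trace} at $\lambda=0$ and the conditional Markov inequality, $\norm{\theta^*}^2\lesssim N/d$. With $j=\min\{d,n\}\asymp d$,
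\[
\frac{\lambda^2}{s_j(s_j+\lambda)}\sum_{i\le j}\left(\sqrt{s_i}\,u_i^\top\beta+\sigma\eta_i\right)^2\le b_\lambda\le\frac{\lambda^2\norm{\theta^*}^2}{s_1+\lambda}.
\]
A noncentral chi-squared variable stochastically dominates the central one, so the sum on the left is $\gtrsim d$. By \eqref{eq:sv}, $s_1\asymp s_j\asymp\Lambda$. Since $d/\Lambda=N/d$,
\begin{equation}\label{eq:border}
b_\lambda\asymp\frac Nd\cdot\frac{\lambda^2}{\Lambda+\lambda}.
\end{equation}

\minisection{Balancing the two terms}
Choose
\[
\lambda=\begin{cases}\Lambda^{1/3}&\Lambda\le1,\\ \Lambda^{2/3}&\Lambda>1\text{ and }M>N,\\ \Lambda^{1/2}&\Lambda>1\text{ and }M<N.\end{cases}
\]
For large $N$ this lies in $(0,N]$. Note that $(N^2/d)^{1/3}=(N/d)\Lambda^{1/3}$. In the three cases we have, respectively:
\begin{itemize}
\item $\lambda\ge\Lambda$, $\;d/\lambda\le\sqrt{N/\lambda}=T$, and $(N/d)\lambda=T$;
\item $\lambda\le\Lambda$, $\;\sqrt{N/\Lambda}\le d/\lambda=T$, and $(N/d)\lambda^2/\Lambda=T$;
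\item $\lambda\le\Lambda$, $\;\sqrt{N/\Lambda}=T$, and $(N/d)\lambda^2/\Lambda=T$.
\end{itemize}
So \eqref{eq:aorder} and \eqref{eq:border} give $a_\lambda\asymp b_\lambda\asymp T$ in every case. Since $a_\lambda$ decreases and $b_\lambda$ increases,
\[
\min\{a_\lambda,\,b_\lambda/\sigma^2\}\le\Psi\le a_\lambda+b_\lambda/\sigma^2 .
\]
Thus $\Psi\asymp T$. As $T\ge1$ for large $N$, Theorem~\ref{thm:two} gives $K\asymp T$, that is, $\Gamma=\log T+O_P(1)$.

\end{document}
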